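\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,booktabs}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Nat}[1]{\mathbb{N}_{#1}}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\II}{\mathsf{I}}
\newcommand{\CC}{\mathsf{C}}
\newcommand{\DD}{\mathsf{D}}
\newcommand{\RR}{\mathsf{R}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\code}{\mathcal{C}}
\newcommand{\cp}{^{\mathsf{c}}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{The PIR Capacity of Linearly Coded Storage:\\ A Formula for Two Files and Undecidability\\ for Three or More}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study private information retrieval (PIR), with perfect privacy and zero error, from a distributed storage system whose nodes do not collude and whose files are encoded by an arbitrary scalar linear code. For two files, we determine the PIR capacity of every such code: it is given by the value of a zero-sum game played on the information sets. For three or more files, we prove that no comparable expression exists. Over any fixed finite field, and for any fixed number of files $f\geq3$ or in the limit of infinitely many files, no algorithm can decide whether the PIR capacity of a given code reaches a given rational number. Nonlinear protocols and arbitrarily long files are allowed, and the result already holds for codes in which every code symbol is a message symbol or the difference of two. For each finite $f\geq3$, we also obtain a code whose capacity no protocol attains, and two codes over different fields with the same information sets but different capacities.
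\end{abstract}

\section{Introduction}

Private information retrieval (PIR) goes back to Chor \emph{et al.} \cite{CGKS}. A user wants one of several files kept on a number of storage nodes, and no node should learn which one. In a coded distributed storage system (DSS), each file is encoded by an $[n,k]$ linear code and each of the $n$ nodes holds one code coordinate \cite{SRR,CHY}. The PIR rate of a protocol is the size of a file divided by the size of the download, and the supremum of the achievable rates is the PIR capacity. For noncolluding nodes, the capacity was found by Sun and Jafar for replicated storage \cite{SJ}, and by Banawan and Ulukus for maximum distance separable (MDS) codes \cite{BU}. The latter value is called the MDS-PIR capacity.

Kumar \emph{et al.} \cite{KLRG} showed that a class of non-MDS codes achieves the MDS-PIR capacity as well. Lin \emph{et al.} \cite{LKRG,LKRGlong} proved the matching converse for this class. For codes outside the class, they found that higher rates can be obtained by downloading different amounts from different nodes, and they gave three such asymmetric protocols, named A, B, and C. They left open the problem of finding an expression for the PIR capacity of an arbitrary linear storage code. Unequal downloads were also studied in \cite{BUasym}, where they are imposed as a constraint on replicated storage.

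In this paper, we address the problem of Lin \emph{et al.} for every number of files $f$. For $f=2$, we give the expression (Theorem~\ref{thm:two}). Let two players each choose an information set, one trying to minimize the size of the intersection and the other to maximize it. If $\gamma$ is the value of this game, then the capacity is $k/(k+\gamma)$. For every $f\geq3$, and for $f\to\infty$, we show that it is undecidable whether the capacity of a given code is at least a given rational number (Theorem~\ref{thm:undecidable}). In particular, there is no procedure that turns a generator matrix into a linear or semidefinite program with rational data whose value is the capacity. The result concerns exact comparison, and it does not exclude an algorithm that approximates the capacity.

The undecidability comes from a construction (Theorem~\ref{thm:reduction}). From a list of prescribed dimensions for sums of subspaces, we build a storage code and an upper bound on its capacity. The bound is tight if and only if subspaces with approximately these dimensions exist, up to scaling. K\"uhne and Yashfe proved that approximate representability by subspaces is undecidable \cite{KY}, and we use their encoding of the word problem for groups. Related undecidability results are known for network coding \cite{Li} and for entropy and rank cones \cite{Chen}. In those problems, the constraints can be written into the instance. In ours, the storage code is the only thing that can be chosen, so every constraint has to be enforced by the optimality of the download. To cover nonlinear protocols, we use the entropic polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners, and Tao \cite{GGMT1,GGMT2}, which lets us extract subspaces from any nearly optimal protocol for the constructed code.

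\section{Preliminaries and System Model}

\subsection{Notation and Definitions}

Let $\Nat{a}\triangleq\{1,\ldots,a\}$. The complement of $\set A\subseteq\Nat{n}$ is $\set A\cp$. For a nonnegative vector $\bm b\in\mathbb R^n$, we write $\bm b(\set A)\triangleq\sum_{l\in\set A}b_l$ and $|\bm b|\triangleq\bm b(\Nat{n})$. The field $\GF(q)$ has characteristic $p$. Entropy $\HH$ and mutual information $\II$ are measured in $q$-ary units.

Let $\code$ be an $[n,k]$ code over $\GF(q)$ whose generator matrix has columns $\bm g_1,\ldots,\bm g_n$. The rank of the columns indexed by $\set A$ is $r(\set A)$. An \emph{information set} is a set of size $k$ and rank $k$. We denote by $\set B(\code)$ the convex hull of the indicator vectors of the information sets.

A connected directed multigraph with a root $o$ defines a \emph{graphic code} over every field. The message symbols are indexed by the vertices other than $o$, and the code coordinates by the edges. An edge from $v$ to $v'$ has column $\bm e_{v'}-\bm e_v$, where $\bm e_v$ is a unit vector for $v\neq o$ and $\bm e_o=\bm0$. The information sets are the spanning trees, with directions ignored.

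\subsection{System Model}

The model is that of \cite{LKRG,LKRGlong}. The files $\bm X^{(1)},\ldots,\bm X^{(f)}$ are independent, uniformly distributed $\beta\times k$ matrices over $\GF(q)$. Their rows are called \emph{stripes}. Node $l\in\Nat{n}$ stores $\bm X^{(m)}\bm g_l$ for all $m\in\Nat{f}$.

\subsection{Privacy Model}

To retrieve file $m$, the user draws queries $Q^{(m)}_1,\ldots,Q^{(m)}_n$ from finite sets, independently of the files. Node $l$ returns a string $A_l^{(m)}$ over $\GF(q)$. This string is an arbitrary function of the query and the content of the node, and its length is determined by the query. We omit the superscript when $m$ is clear.

\begin{definition}
Such a scheme is a \emph{PIR protocol} if it satisfies the following two conditions.
\begin{enumerate}
\item \emph{Privacy:} for each $l\in\Nat{n}$, the distribution of $Q_l^{(m)}$ does not depend on $m$.
\item \emph{Recovery:} $\HH\bigl(\bm X^{(m)}\mid A^{(m)}_{\Nat{n}},Q^{(m)}_{\Nat{n}}\bigr)=0$ for each $m\in\Nat{f}$.
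\end{enumerate}
\end{definition}

\subsection{PIR Rate and Capacity}

\begin{definition}
The \emph{PIR rate} of a protocol is $\beta k/\DD$, where $\DD$ is the expected number of downloaded symbols. The \emph{PIR capacity} $\CC_f(\code)$ is the supremum of the PIR rate over all $\beta$ and all protocols.
\end{definition}

Setting one file to zero shows that $\CC_f(\code)$ is nonincreasing in $f$, and we write $\CC_\infty(\code)$ for its limit. It is convenient to work with the optimal download per stripe,
\[
\DD_f(\code)\triangleq k/\CC_f(\code).
\]
The MDS-PIR capacity is $\CC_f^{[n,k]}=\bigl(1+x_{f-1}(k/n)\bigr)^{-1}$ \cite{BU}, where
\[
x_s(z)\triangleq z+z^2+\cdots+z^s,\qquad x_0(z)\triangleq0,\qquad x_\infty(z)\triangleq\frac{z}{1-z}.
\]
For $f=\infty$, we read $x_{f-1}$ as $x_\infty$.

\section{A Converse Bound and a Protocol for Arbitrary Codes}

\subsection{The Converse Bound}
\label{sec:converse}

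Fix a protocol. For $\set T\subseteq\Nat{f}$, let $h_l(\set T)$ be the entropy of $A_l$ given $Q_l$ and the files outside $\set T$. By privacy, it does not depend on the requested file. For $0\leq s\leq f$, let $\bm u_s\in\mathbb R^n$ have as its $l$-th entry the average of $h_l(\set T)/\beta$ over all sets $\set T$ of size $s$.

For $0\leq s\leq f-1$, consider the following experiment, which we call \emph{level $s$}. Choose $m\in\Nat{f}$ and an $s$-subset $\set T$ of $\Nat{f}\setminus\{m\}$ uniformly at random, and run the protocol for file $m$. Let $\Gamma$ consist of $m$, $\set T$, all queries, and all files outside $\set T$. Put
\[
\rho_s(\set A)\triangleq\frac{\HH(A_{\set A}\mid\Gamma)}{\beta},\qquad
\rho_s(\set A\mid\set A')\triangleq\frac{\HH(A_{\set A}\mid A_{\set A'},\Gamma)}{\beta}.
\]
Then $\rho_s(\{l\})$ is the $l$-th entry of $\bm u_s$. Since conditioning reduces entropy, $\bm u_s$ and $\rho_s(\set A\mid\set A')$ are nondecreasing in $s$. Moreover, $|\bm u_f|\leq\DD/\beta$.

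The next lemma localizes the induction step of \cite{SJ,BU,LKRGlong} to a subset of the nodes.

\begin{lemma}
\label{lem:cut}
For all $\set A\subseteq\Nat{n}$ and $0\leq s\leq f-1$,
\begin{equation}
\bm u_{s+1}(\set A)\geq k-r(\set A\cp)+\rho_s(\set A\mid\set A\cp).
\label{eq:cut}
\end{equation}
In particular,
\begin{equation}
\DD/\beta\geq k+\rho_s(\Nat{n}).
\label{eq:total}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Fix $m$ and $\set T$, and let $W$ consist of the queries and the files outside $\set T\cup\{m\}$. Then
\[
\sum_{l\in\set A}h_l(\set T\cup\{m\})\geq\HH(A_{\set A}\mid A_{\set A\cp},W)
=\II(\bm X^{(m)};A_{\set A}\mid A_{\set A\cp},W)+\HH(A_{\set A}\mid A_{\set A\cp},\bm X^{(m)},W).
\]
Recovery gives $\II(\bm X^{(m)};A_{\Nat{n}}\mid W)=\beta k$. The responses $A_{\set A\cp}$ depend on $\bm X^{(m)}$ only through the vectors $\bm X^{(m)}\bm g_l$, $l\in\set A\cp$, so $\II(\bm X^{(m)};A_{\set A\cp}\mid W)\leq\beta r(\set A\cp)$. The mutual information in the display is therefore at least $\beta(k-r(\set A\cp))$. Averaging over $m$ and $\set T$ proves \eqref{eq:cut}, and $\set A=\Nat{n}$ gives \eqref{eq:total}.
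\end{IEEEproof}

\subsection{Protocol D: An Asymmetric Protocol Built From Subspaces}

Protocol~D downloads sums of code symbols from different files, as do the protocols of \cite{SJ,BU} and Protocol~1 of \cite{KLRG}. Its file-independent version follows \cite{TR} and Protocol~2 of \cite{KLRG}. The difference is that the interference requested from different nodes may lie in subspaces that overlap in an arbitrary way.

\begin{definition}
A \emph{pattern} for $\code$ consists of a finite-dimensional space $\set V$ over $\GF(q)$ and, for each node, a linearly independent list of vectors in $\set V$. Each vector is labeled \emph{direct} or \emph{masked}, and every masked vector $\bm v$ at a node $l$ satisfies
\begin{equation}
\bm v\otimes\bm g_l\in\operatorname{span}\{\bm v'\otimes\bm g_{l'}\colon l'\in\Nat{n},\ \bm v'\text{ is direct at node }l'\}.
\label{eq:pattern}
\end{equation}
The \emph{type} of the pattern is $(\bm a,\bm c,\dim\set V)$, where $a_l$ and $c_l$ count the direct and the masked vectors at node $l$. The closed convex cone generated by all types is denoted by $\set P(\code)$.
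\end{definition}

Types add under direct sums of patterns. Masked vectors can be discarded, so a triple stays in $\set P(\code)$ when $\bm c$ is replaced by a smaller nonnegative vector.

\begin{lemma}
\label{lem:protocol}
\begin{enumerate}
\item Let $2\leq f<\infty$. Suppose that $(\bm a^{(t)},\bm a^{(t+1)},\delta_t)\in\set P(\code)$ for $t\in\Nat{f-1}$, and that
\[
\bm b\triangleq\sum_{t=1}^f\binom{f-1}{t-1}\bm a^{(t)}\in\set B(\code),\qquad
\delta\triangleq\sum_{t=1}^{f-1}\binom{f-2}{t-1}\delta_t<1.
\]
Then $\DD_f(\code)\leq k+\sum_{t=1}^{f-1}\binom{f-1}{t}|\bm a^{(t)}|$. If all the triples are rational multiples of types, then $\delta=1$ is also allowed.
\item If $(\bm a,\bm b,\delta)\in\set P(\code)$ and $\bm b\in\set B(\code)$, then $\DD_\infty(\code)\leq k+|\bm a|$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) Suppose first that the triples are rational multiples of types and that $\delta\leq1$. Choose $\beta$ such that $\beta$ times the $t$-th triple is the type of a pattern in a space $\set V_t$, and such that $\beta\bm b$ is a sum of $\beta$ indicator vectors of information sets. Assign the $i$-th stripe to the nodes of the $i$-th of these sets.

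Let $m$ be the requested file. For each nonempty $\set T\subseteq\Nat{f}\setminus\{m\}$ and each $m'\in\set T$, choose a linear embedding $\iota_{\set T,m'}$ of $\set V_{|\set T|}$ into the space $\GF(q)^\beta$ of row vectors. Since $\delta\leq1$, we can make the images independent for each fixed $m'$. For each vector $\bm v$ at node $l$ in the $|\set T|$-th pattern, define the interference symbol
\[
I_{\set T}(\bm v,l)\triangleq\sum_{m'\in\set T}\iota_{\set T,m'}(\bm v)\bm X^{(m')}\bm g_l.
\]
If $\bm v$ is direct, the user downloads this symbol. If $\bm v$ is masked, the user downloads its sum with a code symbol of file $m$. The user also downloads $\beta a_l^{(1)}$ code symbols of file $m$ alone. This leaves room for exactly $\beta b_l$ code symbols of file $m$ at node $l$, and we use those of the stripes assigned to $l$.

The symbol $I_{\set T}(\bm v,l)$ is a linear function of $\bm v\otimes\bm g_l$. By \eqref{eq:pattern}, the user can thus cancel all interference. This reveals every stripe of file $m$ on an information set.

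For every nonempty $\set T'\subseteq\Nat{f}$, node $l$ returns $\beta a_l^{(|\set T'|)}$ sums that involve exactly the files in $\set T'$, whether or not $m\in\set T'$. For each file, the coefficient vectors that occur at node $l$ are linearly independent. The user lists the sums in a fixed order of the sets $\set T'$ and applies the scheme to the matrices $\bm\Pi_{m'}\bm X^{(m')}$, $m'\in\Nat{f}$, where the $\bm\Pi_{m'}$ are secret, independent, and uniformly distributed invertible matrices. A node then sees, independently for each file, a uniformly distributed linearly independent list of fixed length. Hence, privacy holds. The download per stripe is
\[
\sum_{t=1}^f\binom ft|\bm a^{(t)}|=k+\sum_{t=1}^{f-1}\binom{f-1}{t}|\bm a^{(t)}|.
\]

In the general case, let $\beta\to\infty$. Direct sums give patterns whose types are within $o(\beta)$ of $\beta$ times the triples, and the stripes can be assigned so that node $l$ gets $\beta b_l+o(\beta)$ of them. The embeddings exist because $\delta<1$. Discard surplus masked vectors, and download alone those assigned symbols for which no masked vector is left. Then add $o(\beta)$ dummy sums, so that the number of sums for $\set T'$ at node $l$ depends only on $l$ and $|\set T'|$. Each file now occurs in $\beta b_l+o(\beta)$ sums at node $l$, and
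\[
b_l=\sum_{t=1}^{f-1}\binom{f-2}{t-1}\bigl(a_l^{(t)}+a_l^{(t+1)}\bigr)\leq\delta<1.
\]
The dummy coefficients can therefore be chosen to preserve linear independence, and the argument above applies.

2) Assign the stripes as before, using only information sets within the support of $\bm b$. Take a pattern of type $\beta(\bm a,\bm b,\delta)+o(\beta)$ that has, at each node, one masked vector for each assigned stripe. The user draws a uniformly distributed linear map $\iota\colon\set V\to\GF(q)^{f\beta}$. For a direct vector $\bm v$, the node is sent $\iota(\bm v)$. For a masked vector, it is sent $\iota(\bm v)$ plus the unit vector of the assigned stripe of file $m$. The node returns the inner products with its content. The vectors it receives are independent and uniform, and recovery follows from \eqref{eq:pattern}. The download is $\beta(k+|\bm a|)+o(\beta)$ for every $f$.
\end{IEEEproof}

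\section{PIR Capacity for Two Files}

In this section, we show that Lemmas~\ref{lem:cut} and~\ref{lem:protocol} match for every code when $f=2$.

\begin{theorem}
\label{thm:two}
Consider a DSS with noncolluding nodes that stores two files using an arbitrary $[n,k]$ linear code $\code$. Then
\[
\CC_2(\code)=\frac{k}{k+\gamma(\code)},\qquad\text{where}\qquad
\gamma(\code)\triangleq\min_{\bm b\in\set B(\code)}\ \max_{\set I}\ \bm b(\set I)
\]
and $\set I$ ranges over the information sets. The capacity is attained by a linear protocol over $\GF(q)$.
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:cut} with $s=0$, we have $r(\set A\cp)+\bm u_1(\set A)\geq k$ for all $\set A$. By a theorem of Edmonds \cite{Edmonds}, the minimum of the left-hand side over $\set A$ is the largest value of $|\bm b|$ over all $\bm b\leq\bm u_1$ in the convex hull of the indicator vectors of independent sets of columns. Hence, $\bm u_1\geq\bm b$ for some $\bm b\in\set B(\code)$. The nodes of an information set $\set I$ have independent contents, so
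\[
\rho_1(\Nat{n})\geq\rho_1(\set I)=\bm u_1(\set I)\geq\bm b(\set I).
\]
Now \eqref{eq:total} gives $\DD/\beta\geq k+\gamma(\code)$.

For achievability, take a rational minimizer $\bm b$ and a positive integer $\nu$ such that $\nu\bm b$ is integral. For $i\in\Nat{\nu}$, let $\set A_i\triangleq\{l\colon\nu b_l\geq i\}$. These sets are nested, so there is an information set $\set I$ such that $\set I\cap\set A_i$ has rank $r(\set A_i)$ for every $i$. Give the $i$-th unit vector of $\GF(q)^\nu$ to all nodes of $\set A_i$. Label it direct at the nodes in $\set I$ and masked at the others. This is a pattern, of type $\nu(\bm a,\bm b-\bm a,1)$ with $|\bm a|=\bm b(\set I)\leq\gamma(\code)$. The exact case of Lemma~\ref{lem:protocol} gives a protocol with $\DD/\beta\leq k+\gamma(\code)$.
\end{IEEEproof}

\section{Three or More Files: The PIR Capacity Is Undecidable}

The subspaces used in Theorem~\ref{thm:two} are nested. In this section, we show that with a third file, optimal retrieval can require an arbitrary arrangement of subspaces.

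\subsection{Rank Specifications}

\begin{definition}
A \emph{rank specification} $d$ consists of a family $\set F$ of nonempty subsets of $\Nat{N}$ that contains $\Nat{N}$ and all singletons, and of integers $0\leq d(\set S)\leq\Delta$ for $\set S\in\set F$, where $\Delta\triangleq d(\Nat{N})\geq1$. It is \emph{almost representable} over $\GF(p)$ if for every $\epsilon>0$ there are a positive integer $\nu$ and subspaces $V_1,\ldots,V_N$ of a finite-dimensional space over $\GF(p)$ such that
\[
\Bigl|\frac1\nu\dim\sum_{i\in\set S}V_i-d(\set S)\Bigr|\leq\epsilon,\qquad\forall\,\set S\in\set F.
\]
It is \emph{representable} if this is possible with $\epsilon=0$.
\end{definition}

Taking direct sums shows that $d$ is representable if and only if it lies in the convex cone generated by the vectors $(\dim\sum_{i\in\set S}V_i)_{\set S\in\set F}$, and almost representable if and only if it lies in the closure of that cone. The first part of the next lemma is a form of \cite[Thm.~1.4]{KY}, and the third is the familiar characteristic dependence of the Fano plane.

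\begin{lemma}
\label{lem:spec}
Fix a prime $p$.
\begin{enumerate}
\item It is undecidable whether a rank specification is almost representable over $\GF(p)$.
\item Some rank specification is almost representable but not representable over $\GF(p)$.
\item The rank function of the Fano plane is almost representable over $\GF(p)$ if and only if $p=2$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:spec}.
\end{IEEEproof}

\subsection{The Storage Code of a Rank Specification}

Fix a rank specification $d$ and an integer $f_0\geq3$. Let
\[
L\triangleq2(\Delta+1)!,\qquad\mu\triangleq f_0(L-\Delta-1),\qquad\mu_0\triangleq f_0L,\qquad M\triangleq f_0\mu_0^{f_0}.
\]
We build a multigraph in four steps. A \emph{bundle} is a set of parallel edges, that is, a set of nodes with the same content.
\begin{enumerate}
\item \emph{Terminals.} Besides the root $o$, there is a vertex $i$ for each $i\in\{0\}\cup\Nat{N}$ and a further vertex $\set S$ for each $\set S\in\set F$. These vertices are called terminals. They have weights $d_0\triangleq0$, $d_i\triangleq d(\{i\})$ for $i\geq1$, and $d_{\set S}\triangleq d(\set S)$. A pair $(i,\set S)$ is \emph{incident} if $i\in\set S\cup\{0\}$.
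\item \emph{Supply bundles.} There is a bundle of $M$ edges from $o$ to each $i$, and one from $i$ to $\set S$ for each incident pair.
\item \emph{Test paths.} For each terminal $v$, there is a \emph{primary test} $(o,v)$ of weight $d_v$. For each incident pair, there is a \emph{secondary test} $(i,\set S)$ of weight $d_i$. Let $\set J$ be the set of tests, and let $d_j$ be the weight of test $j$. For each test $(v,v')$, add a path of $L$ bundles from $v$ to $v'$, with new interior vertices and $\mu$ edges per bundle.
\item \emph{Anchor paths.} Let $\bar d_j\triangleq\Delta-d_j$. On the path of test $j=(v,v')$, mark the $\bar d_j$ interior vertices that divide it into $\bar d_j+1$ \emph{segments} of equal length. Join $v$ to each marked vertex by a path of $M$ bundles, with new interior vertices and $\mu_0$ edges per bundle.
\end{enumerate}
Let $\code_d$ be the graphic code of this multigraph over $\GF(q)$, and let $k$ be its dimension. Define
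\[
\theta_0\triangleq\frac{L-\Delta-1}{\mu L}=\frac1{\mu_0},\qquad\theta_1\triangleq\frac{L-1}{\mu L},
\]
so that $0<\theta_0<\theta_1<1/f_0$. For a function $h(z)$ and a test or terminal $j$, put
\[
\av{h}_j\triangleq\Bigl(1-\frac{d_j}{\Delta}\Bigr)h(\theta_0)+\frac{d_j}{\Delta}h(\theta_1).
\]
Substituting the values of $\theta_0$ and $\theta_1$ gives
\begin{equation}
\mu L\av{zh}_j=(L-1)\av{h}_j-\bar d_jh(\theta_0).
\label{eq:identity}
\end{equation}
Finally, let $L_j\triangleq L$ for primary tests and $L_j\triangleq L-1$ for secondary tests, and define
\[
\Psi(h)\triangleq\sum_{j\in\set J}\bigl(L_j\av{h}_j+\bar d_j(M-1)h(\theta_0)\bigr),\qquad
\DD_f^*\triangleq k+\Psi(x_{f-1}).
\]
The multigraph and the rational number $\DD_f^*$ can be computed from $d$, $f_0$, and $f$. Neither depends on $q$.

\begin{theorem}
\label{thm:reduction}
Consider a DSS with noncolluding nodes that uses the code $\code_d$, and let $3\leq f\leq f_0$ or $f=\infty$. Then
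\[
\CC_f(\code_d)\leq k/\DD_f^*,
\]
with equality if and only if $d$ is almost representable over $\GF(p)$. If $f$ is finite and some protocol has rate exactly $k/\DD_f^*$, then $d$ is representable over $\GF(p)$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:ach} for achievability and Appendix~\ref{app:conv} for the converse.
\end{IEEEproof}

The idea is as follows. A test path behaves like a single parity-check code, and an optimal protocol must query all its bundles in one common subspace. Let $U_v$ be this subspace for the primary test $(o,v)$. The interference between the two ends of a test has to be provided by the supply bundles, and these may not add to the interference already present on the primary test paths. For the secondary test $(i,\set S)$, this forces $U_i\subseteq U_{\set S}$. For the primary test $(o,\set S)$, it forces the incident subspaces $U_i$ to span $U_{\set S}$. The anchor paths make the dimension of $U_v$ an affine function of $d_v$ at all levels $s$ simultaneously.

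\subsection{Consequences}

\begin{theorem}
\label{thm:undecidable}
Fix a prime power $q$ and $f\in\{3,4,\ldots\}\cup\{\infty\}$. There is no algorithm that, given a generator matrix of a graphic code $\code$ over $\GF(q)$ and a rational number $\RR$, decides whether the PIR capacity with noncolluding nodes satisfies $\CC_f(\code)\geq\RR$. This remains true under the promise that $\CC_f(\code)\leq\RR$.
\end{theorem}
\begin{IEEEproof}
Take $f_0=f$ if $f$ is finite, and $f_0=3$ otherwise. By Theorem~\ref{thm:reduction}, running the algorithm on $\code_d$ and $\RR=k/\DD_f^*$ would decide whether $d$ is almost representable over $\GF(p)$. This contradicts Lemma~\ref{lem:spec}.
\end{IEEEproof}

The first-order theory of the real numbers is decidable. Hence, for $f\geq3$, no algorithm can produce from the generator matrix a semialgebraic description of the capacity with rational coefficients. Two further features of Theorem~\ref{thm:two} are also lost when a third file is stored.

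\begin{corollary}
For every $q$ and every finite $f\geq3$, there is a graphic code over $\GF(q)$ whose PIR capacity is not attained by any protocol, whatever the number of stripes.
\end{corollary}
\begin{IEEEproof}
Apply Theorem~\ref{thm:reduction} to the specification in part 2 of Lemma~\ref{lem:spec}.
\end{IEEEproof}

\begin{corollary}
For every $f\in\{3,4,\ldots\}\cup\{\infty\}$, there is a multigraph whose graphic code has a strictly larger PIR capacity over $\GF(2)$ than over any finite field of odd characteristic. Thus, the information sets of a code do not determine its capacity.
\end{corollary}
\begin{IEEEproof}
Apply Theorem~\ref{thm:reduction} to the specification in part 3 of Lemma~\ref{lem:spec}.
\end{IEEEproof}

\section{Numerical Results}

Table~\ref{tab:results} evaluates Theorem~\ref{thm:two} for the four binary codes of \cite[Sec.~V]{LKRG}, with the coordinates ordered as there. The column $\RR_{2,\mathsf A}$ gives the rate of Protocol~A for two files. Each value of $\gamma$ is certified by the two listed vectors $\bm b,\bm b'\in\set B(\code)$, which satisfy $\bm b(\set I)\leq\gamma\leq\bm b'(\set I)$ for every information set $\set I$. In all four cases, the capacity lies strictly between the rate of Protocol~A and the MDS-PIR capacity.

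\begin{table}[!t]
\caption{PIR capacity for two files}
\label{tab:results}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lllcccc@{}}
\toprule
Code & $\bm b$ & $\bm b'$ & $\gamma$ & $\RR_{2,\mathsf A}$ & $\CC_2(\code)$ & $\CC_2^{[n,k]}$\\
\midrule
$[5,3]$ & $\frac16(4,4,3,4,3)$ & $\frac16(4,4,3,4,3)$ & $11/6$ & $0.6$ & $18/29\approx0.6207$ & $0.625$\\
$[9,5]$ & $\frac1{15}(10,10,7,7,7,10,7,7,10)$ & $\frac1{15}(13,13,6,6,6,6,6,6,13)$ & $44/15$ & $0.6$ & $75/119\approx0.6303$ & $0.6429$\\
$[7,4]$ & $\frac16(4,3,4,3,3,3,4)$ & $\frac13(2,3,2,0,0,3,2)$ & $7/3$ & $0.625$ & $12/19\approx0.6316$ & $0.6364$\\
$[11,6]$ & $\frac18(6,6,6,3,3,3,6,3,3,3,6)$ & $\frac1{12}(11,11,11,4,4,4,4,4,4,4,11)$ & $15/4$ & $0.5714$ & $8/13\approx0.6154$ & $0.6471$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

For noncolluding nodes, we determined the two-file PIR capacity of every linear storage code. For three or more files, and asymptotically, we showed that comparing the capacity with a rational number is undecidable, even for binary graphic codes. Exact and effective capacity formulas for $f\geq3$ must therefore be confined to special families of codes. The codes in our construction are very long, and it remains open whether the capacity of an arbitrary code can be computed to any prescribed accuracy.

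\appendices

\section{Proof of Theorem~\ref{thm:reduction}: Achievability}
\label{app:ach}

Assume that $d$ is almost representable over $\GF(p)$. We construct two elements of $\set P(\code_d)$, combine them, and apply Lemma~\ref{lem:protocol} to obtain $\DD_f(\code_d)\leq\DD_f^*$.

\subsection{Patterns From Spanning Trees}

Call a nonnegative vector \emph{balanced} if it equals $\av{z}_j=(L-1-\bar d_j)/(\mu L)$ on the path of each test $j$, equals $\theta_0$ on the anchor edges, and has total weight $1$ on the supply edges entering each terminal. Every balanced vector lies in $\set B(\code_d)$. To see this, choose one entering supply edge for each terminal according to the given weights. Delete a uniformly chosen bundle from each segment, and choose a uniform edge from each remaining test or anchor bundle. The result is a spanning tree with the required edge probabilities.

Let $\bm b^0$ be the balanced vector that equals $1/M$ on the supply bundles $(o,i)$ and $(0,\set S)$ and vanishes on the other supply bundles. Every spanning tree gives a one-dimensional pattern in which the tree edges are direct and all other edges are masked. Hence,
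\begin{equation}
(\bm b^0,\bm1-\bm b^0,1)\in\set P(\code_d).
\label{eq:P0}
\end{equation}

\subsection{Patterns From Subspaces}

Take subspaces $V_1,\ldots,V_N$ that approximate $d$ with scale $\nu$, and extend scalars to $\GF(q)$. Put $V_0\triangleq\{\bm0\}$ and $V_{\set S}\triangleq\sum_{i\in\set S}V_i$. We define a pattern in $V_{\Nat{N}}$.

One edge of the supply bundle $(o,i)$ gets a basis of $V_i$ as direct vectors. For each $\set S$, choose a basis of $V_{\set S}$ from $\bigcup_{i\in\set S}V_i$, and make each basis vector direct at one edge of a supply bundle $(i,\set S)$ such that $V_i$ contains it. The span in \eqref{eq:pattern} then contains $V_v\otimes\bm e_v$ for every terminal $v$.

Let $V_j\triangleq V_v$ for a primary test $j=(o,v)$, and $V_j\triangleq V_i$ for a secondary test $j=(i,\set S)$. Since $V_i\subseteq V_{\set S}$, the span contains $V_j\otimes(\bm e_{v'}-\bm e_v)$ for every test $j=(v,v')$. Give a basis of $V_j$ to every edge on the path of $j$. Make it direct at one edge in each of $L-1$ of the bundles, and masked at all other edges. Condition \eqref{eq:pattern} holds because the columns along the path sum to $\bm e_{v'}-\bm e_v$. The anchor edges get no vectors.

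Average the type over the choice of the $L-1$ bundles and over the choices of edges within bundles. Divide by $\nu$, and take a convergent subsequence as the approximation error tends to zero. We obtain
\begin{equation}
(\bm a',\bm c',\Delta)\in\set P(\code_d).
\label{eq:P1}
\end{equation}
On the path of test $j$, we have $a'_l=\theta_1d_j$ and $c'_l=(1-\theta_1)d_j$. Both vectors vanish on the anchor edges. On the supply edges, $\bm a'$ is constant within each bundle, and its total over the edges entering a terminal $v$ is $d_v$.

\subsection{Combining the Patterns}

Let $h$ satisfy $h(\theta_1)\geq h(\theta_0)\geq0$. Add $h(\theta_0)$ times \eqref{eq:P0} to $(h(\theta_1)-h(\theta_0))/\Delta$ times \eqref{eq:P1}. This gives a triple $(\bm a[h],\bm c[h],h(\theta_1))\in\set P(\code_d)$ with the following entries.
\begin{itemize}
\item On the path of test $j$, $a_l[h]=\av{zh}_j$ and $c_l[h]=\av{(1-z)h}_j$.
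\item On the anchor edges, $a_l[h]=\theta_0h(\theta_0)$ and $c_l[h]=(1-\theta_0)h(\theta_0)$.
\item On the supply edges entering $v$, the entries of $\bm a[h]$ sum to $\av{h}_v$ and are each at most $\av{h}_v/M$, while $c_l[h]\geq(1-1/M)h(\theta_0)$.
\end{itemize}
There is one primary test for each terminal, so \eqref{eq:identity} gives
\[
|\bm a[h]|=\sum_v\av{h}_v+\sum_{j\in\set J}\bigl(\mu L\av{zh}_j+\bar d_jMh(\theta_0)\bigr)=\Psi(h).
\]

For $f=\infty$, take $h=x_\infty$. Then $(1-z)h=z$ and $(1-1/M)h(\theta_0)\geq1/M$, so $\bm c[h]\geq\bm b^0$. Part 2 of Lemma~\ref{lem:protocol} gives $\DD_\infty(\code_d)\leq k+\Psi(x_\infty)$.

For $3\leq f\leq f_0$, let $\pi_t(z)\triangleq z^{f-t}(1-z)^{t-1}$, $t\in\Nat{f}$. Then $(1-z)\pi_t=z\pi_{t+1}$, and the binomial theorem gives
\begin{equation}
\sum_{t=1}^f\binom{f-1}{t-1}\pi_t=1,\qquad
\sum_{t=1}^{f-1}\binom{f-2}{t-1}\pi_t=z,\qquad
\sum_{t=1}^{f-1}\binom{f-1}{t}\pi_t=x_{f-1}.
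\label{eq:binomial}
\end{equation}
For $t\leq f-1$, the function $\pi_t$ is increasing on $[0,1/(f-1)]$, so we may put $\bm a^{(t)}\triangleq\bm a[\pi_t]$ and $\delta_t\triangleq\pi_t(\theta_1)$. Define $a_l^{(f)}$ as $\av{z\pi_f}_j$ on the path of test $j$, as $\theta_0\pi_f(\theta_0)$ on the anchor edges, and as $b_l^0\av{\pi_f}_v$ on the supply edges entering $v$.

On the test and anchor edges, $\bm a^{(t+1)}$ agrees with $\bm c[\pi_t]$. On the supply edges,
\[
a_l^{(t+1)}\leq\frac1M\leq\Bigl(1-\frac1M\Bigr)\theta_0^{f-1}\leq c_l[\pi_t].
\]
Thus, $(\bm a^{(t)},\bm a^{(t+1)},\delta_t)\in\set P(\code_d)$. The first identity in \eqref{eq:binomial} shows that the vector $\bm b$ of Lemma~\ref{lem:protocol} is balanced, and the second shows that $\delta=\theta_1<1$. By the third and the linearity of $\Psi$, the lemma gives $\DD_f(\code_d)\leq k+\Psi(x_{f-1})$.

\section{Proof of Theorem~\ref{thm:reduction}: Converse}
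\label{app:conv}

We first prove the bound and find the conditions under which it is nearly tight. We then convert these conditions into subspaces.

\subsection{The Bound and Its Tightness Conditions}

Fix a protocol for $\code_d$ and consider level $s$, as defined in Section~\ref{sec:converse}. Given $\Gamma$, the columns of the $s$ unknown files form independent uniform vectors $Z_v\in\GF(q)^{s\beta}$, one for each vertex $v\neq o$. Put $Z_o\triangleq\bm0$. The joint response of a bundle from $v$ to $v'$ is a function of $Z_{v'}-Z_v$, which we call the \emph{content} of the bundle.

Let $\set K$ be the set of supply edges. For a test $j$, let $\set H_j$ be the set of edges on its test path, and let $\set G_j$ consist of $\set H_j$ and the edges of its anchor paths. Let $\omega_{j,s}$ be the average of $\rho_s$ over the $L$ bundles of $\set H_j$. Let $\sigma_{j,s}$ be the sum of $\rho_s$ over the $\bar d_jM$ anchor bundles of $j$.

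\begin{lemma}
\label{lem:tight}
Let $3\leq f\leq f_0$ or $f=\infty$. Then $\DD_f(\code_d)\geq\DD_f^*$. Suppose that equality holds, and put $x\triangleq x_1$ if $f$ is finite and $x\triangleq x_\infty$ otherwise. Then there is a sequence of protocols and levels $s$ along which
\begin{align}
\omega_{j,s}&\to\av{x}_j&&\text{for every test }j,\label{eq:Ta}\\
\rho_s\bigl(\set A\mid\set K\cup(\set H_j\setminus\set A)\bigr)&\to0&&\text{for every test $j$ and every bundle }\set A\subseteq\set H_j,\label{eq:Tb}\\
\rho_s\Bigl(\set K\Bigm|\bigcup\nolimits_{j\text{ primary}}\set H_j\Bigr)&\to0.\label{eq:Tc}
\end{align}
If $f$ is finite and a protocol has $\DD/\beta=\DD_f^*$, then these three relations are equalities for that protocol, with $s=1$.
\end{lemma}
\begin{IEEEproof}
A \emph{forest} of test $j$ is obtained from $\set G_j$ by deleting one bundle from the test path and one from each anchor path. Choose a forest for every test. Each interior vertex is then joined through the forests, by a unique path, to exactly one terminal or to the root. Consequently, the contents of the forest bundles and the vectors $Z_v$ of the terminals are mutually independent given $\Gamma$, and together they determine all contents. The average of $\rho_s$ over the forests of $j$ is
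\[
\phi_{j,s}\triangleq(L-1)\omega_{j,s}+(1-1/M)\sigma_{j,s}.
\]
By the independence just noted, $\rho_s(\set G_j\mid\set G_j\cp)\geq\phi_{j,s}$. The chain rule then gives $\rho_s(\set H_j\mid\set H_j\cp)\geq\phi_{j,s}-\sigma_{j,s}$.

Deleting $\set H_j$ isolates $L-1-\bar d_j$ vertices, and deleting $\set G_j$ isolates $k_j\triangleq L-1+\bar d_j(M-1)$ vertices. In both cases, the rest of the graph stays connected. The entropy of an edge is at most that of its bundle. For $s\leq f-2$, Lemma~\ref{lem:cut} applied to $\set H_j$ and to $\set G_j$ therefore yields
\begin{align}
\mu L\omega_{j,s+1}&=L-1-\bar d_j+\phi_{j,s}-\sigma_{j,s}+\eta_{j,s},\label{eq:I}\\
\mu L\omega_{j,s+1}+\mu_0\sigma_{j,s+1}&=k_j+\phi_{j,s}+\zeta_{j,s},\label{eq:II}
\end{align}
with slacks $\eta_{j,s},\zeta_{j,s}\geq0$.

Let $\set W$ be the union of one uniformly chosen forest for each test. Let $\set W'$ be the union of $\set W$ and all primary test paths. The bundles of $\set W'$ form a spanning tree, so their contents are independent. Define
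\[
\epsilon_s\triangleq\mathbb E\,\rho_s(\Nat{n}\mid\set K\cup\set W),\qquad
\epsilon'_s\triangleq\mathbb E\,\rho_s(\Nat{n}\mid\set W').
\]
We have $\rho_s(\set K\cp\mid\set K)=\sum_j\phi_{j,s}+\epsilon_s$ and $k-r(\set K)=\sum_jk_j$. Comparing Lemma~\ref{lem:cut} for $\set K\cp$ with the sum of \eqref{eq:II} over $j$ gives
\begin{equation}
\epsilon_s\leq\sum_{j\in\set J}\zeta_{j,s}.
\label{eq:III}
\end{equation}
Moreover, for every $s\leq f-1$, \eqref{eq:total} reads
\begin{equation}
\DD/\beta\geq k+\sum_{j\in\set J}\bigl(L_j\omega_{j,s}+(1-1/M)\sigma_{j,s}\bigr)+\epsilon'_s.
\label{eq:IV}
\end{equation}
Since $x_{s+1}=z(1+x_s)$, identity \eqref{eq:identity} shows that the values $\omega_{j,s}=\av{x_s}_j$ and $\sigma_{j,s}=\bar d_jMx_s(\theta_0)$ satisfy \eqref{eq:I} and \eqref{eq:II} with zero slack. We measure the deviation from these values. The constants implied by $O(\cdot)$ depend only on $d$ and $f_0$.

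\emph{Finite $f$.} Fix $j$ and drop it from the notation where possible. Put
\[
y_s\triangleq\mu L\bigl(\omega_{j,s}-\av{x_s}_j\bigr),\qquad\tau_s\triangleq\sigma_{j,s}-\bar d_jMx_s(\theta_0).
\]
Then $y_0=\tau_0=0$, and \eqref{eq:I} and \eqref{eq:II} become
\begin{equation}
y_{s+1}=\theta_1y_s-\tau_s/M+\eta_s,\qquad\tau_{s+1}=\theta_0(\tau_s+\zeta_s-\eta_s).
\label{eq:recursion}
\end{equation}
Let $\chi_0\triangleq L_j/(\mu L)$, $\psi_0\triangleq1-1/M$, and $J_j\triangleq\chi_0y_{f-1}+\psi_0\tau_{f-1}$. By \eqref{eq:IV} with $s=f-1$,
\[
\xi\triangleq\DD/\beta-\DD_f^*\geq\sum_{j\in\set J}J_j+\epsilon'_{f-1}.
\]
Define $\chi_{i+1}\triangleq\theta_1\chi_i$ and $\psi_{i+1}\triangleq\theta_0\psi_i-\chi_i/M$. Repeated substitution of \eqref{eq:recursion} gives
\[
J_j=\sum_{i=0}^{f-2}\bigl((\chi_i-\theta_0\psi_i)\eta_{f-2-i}+\theta_0\psi_i\zeta_{f-2-i}\bigr).
\]
We have $\theta_1^{i+1}\leq\chi_i\leq1$, and by induction $\theta_0^i-(i+1)/M\leq\psi_i\leq\theta_0^i$. The choice of $M$ makes $\psi_i$ positive for $i\leq f-2$. Also, $\chi_i-\theta_0\psi_i\geq\theta_1^{i+1}-\theta_0^{i+1}>0$. Thus, every slack has a positive coefficient in $J_j$.

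It follows that $\xi\geq0$ and that all slacks are $O(\xi)$. In particular, $y_1=O(\xi)$ and $\epsilon'_1\leq\epsilon'_{f-1}\leq\xi$. Because $f\geq3$, we may use \eqref{eq:III} with $s=1$, which gives $\epsilon_1=O(\xi)$. If $\DD_f(\code_d)=\DD_f^*$, we take $s=1$ and a sequence of protocols with $\xi\to0$.

\emph{Infinite $f$.} We may assume that $\DD_\infty(\code_d)$ is finite. Take protocols for $f'$ files, $f'\to\infty$, such that $\DD/\beta\to\DD_\infty(\code_d)$. The vectors $\bm u_s$ are nondecreasing in $s$, so each of these protocols has a level $s\leq f'-1$ with
\[
|\bm u_{s+1}-\bm u_s|\leq\kappa\triangleq\frac{\DD}{\beta f'},
\]
and $\kappa\to0$. Use $\bm u_{s+1}(\set A)\leq\bm u_s(\set A)+\kappa$ in Lemma~\ref{lem:cut}. Then \eqref{eq:I} and \eqref{eq:II} hold with nonnegative slacks if, on their left-hand sides, $s+1$ is replaced by $s$ and $\kappa$ is added. Inequality \eqref{eq:III} holds for these slacks as well.

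Define $y$ and $\tau$ at level $s$ as before, with $x_\infty$ in place of $x_s$. We get
\[
(1-\theta_1)y=\eta-\tau/M-\kappa,\qquad(\mu_0-1)\tau=\zeta-\eta.
\]
With $\chi\triangleq\chi_0/(1-\theta_1)$ and $\psi\triangleq\bigl(1-(1+\chi)/M\bigr)/(\mu_0-1)$, it follows that
\[
\chi_0y+\psi_0\tau=(\chi-\psi)\eta+\psi\zeta-\chi\kappa.
\]
Here, $0<\psi<x_\infty(\theta_0)<x_\infty(\theta_1)\leq\chi\leq1$. By \eqref{eq:IV}, the quantity $\DD/\beta-\DD_\infty^*+|\set J|\kappa$ is at least $\epsilon'_s$ plus a combination of all slacks with fixed positive coefficients. Hence, $\DD_\infty(\code_d)\geq\DD_\infty^*$. If equality holds, then the slacks and $\epsilon'_s$ tend to zero, and so do $y$ and $\epsilon_s$.

\emph{The tightness conditions.} In both cases we have obtained \eqref{eq:Ta}, together with $\epsilon_s\to0$ and $\epsilon'_s\to0$. These two quantities are averages of a fixed number of nonnegative terms, so each term tends to zero.

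Given a bundle $\set A\subseteq\set H_j$, choose $\set W$ so that it omits $\set A$. Then $\rho_s(\set A\mid\set K\cup\set W)\to0$. The contents of $\set W\setminus\set H_j$ are independent of those of $\set K\cup\set H_j$, so they can be dropped from the conditioning. This proves \eqref{eq:Tb}. Similarly, $\rho_s(\set K\mid\set W')\to0$. The contents of the primary test paths determine those of $\set K$ and are independent of the rest of $\set W'$, which proves \eqref{eq:Tc}. Finally, if $f$ is finite and $\xi=0$, then all the error terms vanish.
\end{IEEEproof}

\subsection{Responses on a Test Path Are Nearly Linear}

For random variables $X$ and $Y$ on a finite abelian group, the \emph{Ruzsa distance} is
\[
\dist(X;Y)\triangleq\HH(X'-Y')-\tfrac12\HH(X)-\tfrac12\HH(Y),
\]
where $X'$ and $Y'$ are independent copies of $X$ and $Y$. It is nonnegative and symmetric, and it satisfies the triangle inequality \cite{GGMT1,GGMT2}. We use the following case of \cite[Thm.~1.3]{GGMT2}, which was first proved for $p=2$ in \cite{GGMT1}.

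\begin{theorem}[Gowers, Green, Manners, and Tao]
\label{thm:pfr}
For every prime $p$, there is a constant $c_p$ with the following property. If $X$ and $Y$ take values in a finite vector space over $\GF(p)$, then there is a random variable $\Omega$, uniform on a subspace, such that both $\dist(X;\Omega)$ and $\dist(Y;\Omega)$ are at most $c_p\dist(X;Y)$.
\end{theorem}

The constant does not depend on the dimension of the space, which is what allows $\beta$ and $s$ to grow. For a space $U$ of $\GF(p)$-linear functionals, let $U(Y)$ denote the list of their values at $Y$.

\begin{lemma}
\label{lem:linear}
Let $Y_1,\ldots,Y_L$, $L\geq2$, be independent and uniform on a finite vector space over $\GF(p)$, and let $P$ be their sum. Let $B_i$ be a function of $Y_i$, and write $B_{-i}\triangleq(B_{i'})_{i'\neq i}$. Suppose that $\HH(B_i\mid P,B_{-i})\leq\epsilon$ for all $i$. Then there is a space $U$ of functionals such that
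\[
\HH(U(Y_i)\mid B_i)+\HH(B_i\mid U(Y_i))\leq2(c_p+2)\epsilon,\qquad\forall\,i\in\Nat{L}.
\]
\end{lemma}
\begin{IEEEproof}
Let $B\triangleq(B_1,\ldots,B_L)$. The variable $B_{-i}$ is independent of $P$, and it is also independent of $B_i$. Hence,
\[
\II(P;B)=\II(P;B_i\mid B_{-i})\geq\HH(B_i)-\epsilon,
\]
that is, $\HH(P\mid B)\leq\HH(Y_i\mid B_i)+\epsilon$. Given $B$, the $Y_i$ are still independent, so $\HH(Y_i+Y_{i'}\mid B)\leq\HH(P\mid B)$ for $i\neq i'$. Let $Y_i^b$ denote $Y_i$ conditioned on $B_i=b$. We conclude that
\begin{equation}
\mathbb E\dist(Y_i^b;-Y_{i'}^{b'})\leq\epsilon,\qquad i\neq i',
\label{eq:ruzsa}
\end{equation}
where $b$ and $b'$ are independent and distributed as $B_i$ and $B_{i'}$.

Choose $b'$ such that $W\triangleq-Y_2^{b'}$ satisfies $\mathbb E\dist(Y_1^b;W)\leq\epsilon$. Apply Theorem~\ref{thm:pfr} to $W$ and to some $Y_1^b$ at distance at most $\epsilon$ from it. This gives $\Omega$ with $\dist(W;\Omega)\leq c_p\epsilon$, and hence $\mathbb E\dist(Y_1^b;\Omega)\leq(c_p+1)\epsilon$. The variables $\Omega$ and $-\Omega$ have the same distribution. Thus, \eqref{eq:ruzsa} and the triangle inequality give $\mathbb E\dist(Y_i^b;\Omega)\leq(c_p+2)\epsilon$ for all $i$.

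Let $U$ consist of the functionals that vanish on the support of $\Omega$. For any $X$ independent of $\Omega$, we have $\HH(X-\Omega)=\HH(U(X))+\HH(\Omega)$. Also, $\HH(\Omega)-\HH(Y_i\mid B_i)=\HH(B_i)-\HH(U(Y_i))$. Therefore,
\[
2\,\mathbb E\dist(Y_i^b;\Omega)=2\HH(U(Y_i)\mid B_i)+\HH(B_i)-\HH(U(Y_i))=\HH(U(Y_i)\mid B_i)+\HH(B_i\mid U(Y_i)),
\]
which proves the lemma.
\end{IEEEproof}

\subsection{Recovering the Subspaces}

Assume that $\DD_f(\code_d)=\DD_f^*$, and take the sequence given by Lemma~\ref{lem:tight}. Write $X\preceq Y$ if $\HH(X\mid Y,\Gamma)/\beta\to0$. This relation is transitive and is preserved under forming tuples of fixed length. For a space $U$ of functionals that depends on $\Gamma$, put
\[
\|U\|\triangleq\frac{\log_qp}{\beta}\,\mathbb E\dim_{\GF(p)}U.
\]
In tuples such as $(Z_v)_v$, the index runs over the terminals. Given $\Gamma$, the responses $A_{\set K}$ are a function of $(Z_v)_v$.

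Fix a test $j=(v,v')$. Let $Y_1,\ldots,Y_L$ be the contents of its test bundles, and let $B_1,\ldots,B_L$ be their responses. The sum of the contents is $P_j\triangleq Z_{v'}-Z_v$. Given $\Gamma$ and $P_j$, the contents are independent of the terminal vectors. Hence, \eqref{eq:Tb} implies that $B_i\preceq(P_j,B_{-i})$ for all $i$.

Apply Lemma~\ref{lem:linear} for each value of $\Gamma$, with $\epsilon$ equal to the sum of the $L$ conditional entropies at that value, and take the average. We obtain a space $U_j$, depending on $\Gamma$, such that $B_i\preceq U_j(Y_i)\preceq B_i$ for all $i$. By \eqref{eq:Ta},
\begin{equation}
\|U_j\|\to\av{x}_j.
\label{eq:dim}
\end{equation}
We write $U_v$ for the space of the primary test $(o,v)$.

By \eqref{eq:Tb}, $U_j(Y_1)\preceq(A_{\set K},Y_2,\ldots,Y_L)$, and so the same holds for $U_j(P_j)$. Since $(Y_2,\ldots,Y_L)$ is independent of the terminal vectors,
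\begin{equation}
U_j(P_j)\preceq A_{\set K},\qquad\forall\,j\in\set J.
\label{eq:supply}
\end{equation}
On the primary path of $v$, all the $U_v(Y_i)$ are determined by $U_v(Z_v)$ and $Y_2,\ldots,Y_L$. These last $L-1$ contents, taken over all primary paths, are jointly independent of the terminal vectors. Thus, \eqref{eq:Tc} gives
\begin{equation}
A_{\set K}\preceq(U_v(Z_v))_v.
\label{eq:container}
\end{equation}
Fix $\set S\in\set F$, and put $W_{\set S}\triangleq\sum_{i\in\set S\cup\{0\}}U_i$. We show that each of $W_{\set S}$ and $U_{\set S}$ is nearly contained in the other.

First, let $j=(i,\set S)$ be a secondary test. By \eqref{eq:supply} and \eqref{eq:container}, $U_j(Z_{\set S}-Z_i)\preceq(U_v(Z_v))_v$. A functional of $Z_{\set S}-Z_i$ is a linear combination of the variables on the right exactly when it lies in $U_i\cap U_{\set S}$. Therefore, $\|U_j\|-\|U_j\cap U_i\cap U_{\set S}\|\to0$. Since $d_j=d_i$, \eqref{eq:dim} now gives $\|U_i\|-\|U_i\cap U_{\set S}\|\to0$. Summing over $i\in\set S\cup\{0\}$, we get
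\begin{equation}
\|U_{\set S}+W_{\set S}\|-\|U_{\set S}\|\to0.
\label{eq:inside}
\end{equation}

Second, let $A_{i,\set S}$ be the response of the supply bundle $(i,\set S)$. By \eqref{eq:container},
\[
A_{i,\set S}\preceq\bigl(U_i(Z_{\set S}-Z_i),(Z_v)_{v\neq i}\bigr).
\]
This response is a function of $Z_{\set S}-Z_i$, which is independent of $(Z_v)_{v\neq i}$. Hence, $A_{i,\set S}\preceq U_i(Z_{\set S}-Z_i)$. The bundles $(i,\set S)$ are the only supply bundles whose contents involve $Z_{\set S}$, so
\[
U_{\set S}(Z_{\set S})\preceq A_{\set K}\preceq\bigl(W_{\set S}(Z_{\set S}),(Z_v)_{v\neq\set S}\bigr),
\]
where the first relation is \eqref{eq:supply}. This says that
\begin{equation}
\|U_{\set S}+W_{\set S}\|-\|W_{\set S}\|\to0.
\label{eq:span}
\end{equation}

Together, \eqref{eq:dim}, \eqref{eq:inside}, and \eqref{eq:span} give $\|W_{\set S}\|\to\av{x}_{\set S}$. Finally, let $V_i\triangleq(U_i+U_0)/U_0$ for $i\in\Nat{N}$. Since $d_0=0$, we have, for every $\set S\in\set F$,
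\[
\frac{\log_qp}{\beta}\,\mathbb E\dim\sum_{i\in\set S}V_i=\|W_{\set S}\|-\|U_0\|\to\frac{x(\theta_1)-x(\theta_0)}{\Delta}\,d(\set S).
\]
The factor multiplying $d(\set S)$ is positive and does not depend on $\set S$. For each protocol, the left-hand side is a nonnegative combination of finitely many dimension vectors of subspace arrangements. Thus, $d$ is almost representable over $\GF(p)$.

If $f$ is finite and a protocol has $\DD/\beta=\DD_f^*$, then every limit above is an equality for that protocol, and $d$ is representable. This completes the proof of Theorem~\ref{thm:reduction}.

\section{Proof of Lemma~\ref{lem:spec}}
\label{app:spec}

We use the von Staudt encoding of a group presentation, following \cite{KY}. The argument is shorter than the one there because only some of the dimensions have to be prescribed.

Kharlampovich \cite{Kharlampovich} constructed a finitely presented solvable group $G$ with undecidable word problem. Given a word in its generators, introduce new generators for the identity, for the inverses, and for the prefixes of the word and of the relators. This yields a finite presentation of $G$ in which every relation has the form $y''=yy'$. It has a generator $e$ for the identity and a separate generator $w$ for the word. We include the relations $y=ye$ and $y=ey$ for every generator $y$.

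The specification concerns subspaces $E_1,E_2,E_3$, a subspace $W$, and subspaces $F_y^{12},F_y^{23},F_y^{13}$ for each generator $y$. The prescribed values are:
\begin{itemize}
\item $2$ for each $E_a$ and each $F_y^{ab}$, and $1$ for $W$;
\item $6$ for $\{E_1,E_2,E_3\}$ and for the set of all the subspaces;
\item $4$ for $\{E_a,E_b,F_y^{ab}\}$ and for each of its subsets of size two;
\item $4$ for $\{F_{y'}^{12},F_y^{23},F_{y''}^{13}\}$ whenever $y''=yy'$ is a relation;
\item $2$ for $\{W,F_w^{12}\}$ and $3$ for $\{W,F_e^{12}\}$.
\end{itemize}
We claim that this specification is almost representable if and only if $w\neq1$ in $G$.

Suppose for the moment that the $E_a$ are independent and have a common dimension $\delta$, and that
\begin{equation}
F_y^{ab}=\{\bm v-R_y^{ab}\bm v\colon\bm v\in E_a\}
\label{eq:graph}
\end{equation}
for isomorphisms $R_y^{ab}\colon E_a\to E_b$. Then
\begin{align}
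\dim(F_{y'}^{12}+F_y^{23}+F_{y''}^{13})&=2\delta+\rank(R_{y''}^{13}-R_y^{23}R_{y'}^{12}),\label{eq:relation}\\
\dim(F_w^{12}+F_e^{12})&=\delta+\rank(R_w^{12}-R_e^{12}).\label{eq:word}
\end{align}

Let $w\neq1$. The group $G$ is infinite and solvable, hence amenable. It therefore has finite subsets of size $\delta\to\infty$ such that left multiplication by any generator moves only $o(\delta)$ elements out of the subset. Extend each of these partial maps to a permutation of the subset, and let $R_y$ be its permutation matrix over $\GF(p)$. Take three independent copies $E_a$ of $\GF(p)^\delta$, and put $R_y^{ab}=R_y$. The ranks in \eqref{eq:relation} are $o(\delta)$. The permutation of $w$ has $o(\delta)$ fixed points, and so at most $\delta/2+o(\delta)$ cycles. Thus, the rank in \eqref{eq:word} is at least $\delta/2-o(\delta)$. We can then choose $W\subseteq F_w^{12}$ of dimension $\delta/2-o(\delta)$ with $W\cap F_e^{12}=\{\bm0\}$. These subspaces approximate the specification with $\nu=\lceil\delta/2\rceil$.

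Conversely, take approximations with errors $o(\nu)$. By forming direct sums, we may assume that $\nu\to\infty$. Replace the $E_a$ by subspaces of them that are independent and have a common dimension $\delta=2\nu+o(\nu)$. The intersection of $F_y^{ab}$ with $E_a\oplus E_b$ has dimension $\delta+o(\nu)$, and it meets each of $E_a$ and $E_b$ in dimension $o(\nu)$. It therefore has a subspace of codimension $o(\nu)$ that is the graph of an injective partial map from $E_a$ to $E_b$. Extend this map to an isomorphism. We have reached the form \eqref{eq:graph} while changing every dimension by only $o(\nu)$.

Identify the three spaces $E_a$ through $R_e^{12}$ and $R_e^{23}$, and put $R_y\triangleq R_y^{12}$. By \eqref{eq:relation} for the relations $y=ye$ and $y=ey$, the maps $R_y^{12}$, $R_y^{23}$, and $R_y^{13}$ agree up to rank $o(\nu)$. Hence, $\rank(R_{y''}-R_yR_{y'})=o(\nu)$ for every relation. The values prescribed for $W$ give $\dim(F_w^{12}+F_e^{12})\geq3\nu-o(\nu)$, so \eqref{eq:word} yields
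\[
\rank(R_w-I)\geq\nu-o(\nu).
\]
If $w=1$ in $G$, then $w$ is a fixed product of conjugates of relators and their inverses. The function $R\mapsto\rank(R-I)$ is subadditive under products and invariant under conjugation and inversion. It would follow that $\rank(R_w-I)=o(\nu)$, a contradiction. This proves the claim, and with it part 1.

For part 2, note that some $w\neq1$ is trivial in every finite quotient of $G$. Otherwise, the word problem could be decided by enumerating the consequences of the relations and the homomorphisms to finite groups in parallel. The specification of this $w$ is almost representable. If it were representable, the preceding argument without error terms would give a homomorphism from $G$ to a finite matrix group with $R_w\neq I$, which is impossible.

For part 3, the Fano plane is representable over $\GF(2)$. Suppose that it is almost representable over $\GF(p)$. Let $E_1,E_2,E_3$ correspond to three noncollinear points, $F^{ab}$ to the third point on the line through $E_a$ and $E_b$, and $W$ to the seventh point. The three points $F^{ab}$ are collinear. As above, up to $o(\nu)$ dimensions, we may identify the $E_a$ so that all three maps in \eqref{eq:graph} are the identity. Up to $o(\nu)$ dimensions, $W$ lies in each of $E_3+F^{12}$, $E_1+F^{23}$, and $E_2+F^{13}$. The intersection of these spaces is
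\[
\{(\bm v_1,\bm v_2,\bm v_3)\colon\bm v_1+\bm v_2=\bm v_2+\bm v_3=\bm v_1+\bm v_3=\bm0\},
\]
which is zero when $p$ is odd. Since $\dim W=\nu+o(\nu)$, we must have $p=2$.

\end{document}
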